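# On constant-spacing string stability over power-limited additive noise channels: critical path-loss exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an arbitrarily long platoon can keep a constant spacing when its vehicles share an additive Gaussian noise channel, transmit with bounded power, and the received power decays as the $\alpha$-th power of the nominal distance. The followers have linear dynamics, the leader has an arbitrary bounded acceleration, and string stability means a mean-square bound on the tracking errors that is uniform in the platoon length. All causal codes and controllers are allowed. For coherent gains and an average power constraint, we prove that constant spacing can be string stabilized if and only if $\alpha<4$, whatever the signal-to-noise ratio. The threshold is $7/2$ under a peak power constraint. With independent fast Gaussian fading known to the receivers, the two thresholds are $3$ and $5/2$. In these last three cases, boundedness at the threshold itself is left open. Above each threshold, we determine the exponent with which the smallest achievable error grows with the platoon length.

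**Keywords:** Stochastic string stability, Vehicular platooning, Additive white noise channels, Path loss, Fundamental limitations.

## 1 Introduction

Automated vehicles travel most compactly when they hold a fixed distance from one another at all speeds. The obstacle to doing so is *string stability*, which requires tracking errors to remain bounded as the platoon grows. With constant spacing, this property fails for linear predecessor following [2] and for broad classes of linear controllers with limited communication range [3]. It also fails for homogeneous nonlinear controllers that use relative measurements and local communication [4].

There are two standard remedies. One is a time headway, which costs road capacity. The other is to broadcast the leader's state to all followers [2,5]. The effects of broadcast delays and of the communication range are studied in [6,7]. In all these works, who can hear whom is prescribed in advance.

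Vargas, Gordon, Peters and Maass [1] developed a string stability theory for additive noise channels, based on the means and variances of the errors. For linear predecessor following, they found that noise leaves the deterministic condition essentially unchanged. Their setting has a positive headway, a separate link for each follower, and no limit on transmit power. A relation between headway and signal-to-noise ratio (SNR) for a particular control law appears in [8].

A radio has neither a fixed range nor an unlimited reach. Its signal arrives at every vehicle, attenuated by distance and mixed with other signals and noise. The impossibility results do not cover such a channel, and the broadcast solution takes for granted what it can deliver. For a single loop, the SNR needed for stabilization is known [9]. We are not aware of a corresponding result that decides when radios of bounded power can sustain a constant spacing.

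The closest information-theoretic results address other quantities. The information velocity [10,11] is the speed of relaying along nearest-neighbor links. For networks with path loss [12], hierarchical cooperation and beamforming are known to improve throughput [13,14], and beamforming gives fast relaying in free space [15]. Sharp polynomial light cones are known for quantum systems with power-law interactions [16], and they are the analogue of the propagation bounds used below.

The main contributions are the following. They concern linear vehicles with zero initial errors, a leader with bounded acceleration, and mean-square error bounds that are uniform in the number $N$ of followers.

(1) We find the critical path-loss exponent for constant spacing in four channel models: coherent or fast-fading gains, with an average or a peak power constraint. For coherent gains and average power we also settle the critical case, so that $\alpha<4$ is necessary and sufficient. The value $\alpha=4$ is that of the two-ray ground reflection model [17].

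(2) Above each threshold, we find the growth exponent in $N$ of the optimal error. The lower bounds hold for nonlinear, time-varying and heterogeneous designs, even with ideal links of any fixed range. The upper bounds use the radio alone and keep the accelerations bounded in mean square.

(3) Under an average power constraint, we show that every headway $h\in(0,1]$ restores string stabilizability, and we find the exponent with which the error diverges as $h\to0$.

Section 2 fixes notation, Section 3 describes the platoon, and Section 4 defines string stabilizability. Section 5 states the results, Section 6 evaluates them, and Section 7 concludes. The proofs are in the appendices.

## 2 Notation and preliminaries

We write $\mathbb E$ for expectation, $|\cdot|$ for the Euclidean norm, and $|\cdot|_{\rm op}$ for the operator norm. For a random variable, $\|x\|=(\mathbb Ex^2)^{1/2}$. The backward difference is $\Delta=1-z^{-1}$. An *interval* is a set of consecutive vehicles.

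The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model parameters $\alpha,P,G,r_0$ and on the exponent $\gamma$ introduced below. They never depend on $N$, on $h$, or on the leader's motion.

Let $D(\cdot\Vert\cdot)$ be relative entropy. We use its chain rule, Pinsker's inequality ${\rm TV}\le\sqrt{D/2}$, and the bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le D(\mathbb P\Vert\mathbb Q)$. If $d$ is a standard Gaussian vector independent of $\theta$, convexity gives
$$D\big({\rm law}(\theta+d)\,\Vert\,{\rm law}(d)\big)\le\tfrac12\mathbb E|\theta|^2. \tag{1}$$
An $n\times n$ matrix $\Gamma$ with independent centered Gaussian entries of variance at most one satisfies $\mathbb E|\Gamma|_{\rm op}^2\le Cn$ [18, Theorem 4.4.5].

## 3 Platoon over a shared additive noise channel

The leader has index $0$ and the followers have indices $1,\dots,N$. Let $y_i(k)$ be the deviation of the position of vehicle $i$ from a nominal cruising formation. As in [1], the tracking error is
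$$\zeta_i=y_{i-1}-Hy_i,\qquad H=1+h\Delta. \tag{2}$$
The headway $h\in[0,1]$ is measured in samples, and $h=0$ is constant spacing.

**Assumption 1.**

a) The leader obeys $\Delta^2y_0(k)=w(k-1)$, where $w$ is any sequence with $|w(k)|\le1$.

b) Each follower obeys $y_i=Gu_i$, where $G(z)$ is real rational and strictly proper, with at least two poles at $z=1$.

c) All initial states are zero, and $w(k)=0$ for $k\le0$.

The bound $1$ in a) only fixes the unit of length.

At time $k\ge0$, each vehicle $j$ transmits a real number $X_j(k)$. Vehicle $i$ then receives
$$Y_i(k+1)=\sum_{j\ne i}g_{ij}(k)X_j(k)+d_i(k+1). \tag{3}$$

**Assumption 2.** Let $\alpha>0$ and $P>0$.

a) The noises $d_i(k)$ are independent standard Gaussian variables.

b) The gains follow one of two models.

- *Coherent:* $g_{ij}(k)=|i-j|^{-\alpha/2}$.
- *Fading:* the $g_{ij}(k)$ are centered Gaussian variables of variance $|i-j|^{-\alpha}$, independent of each other and of the noises. Vehicle $i$ learns its incoming gains $g_{ij}(k)$ together with $Y_i(k+1)$.

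c) Every vehicle is subject to the same power constraint, of one of two types.

- *Average:* $\limsup_{K\to\infty}\sup_w K^{-1}\sum_{k<K}\mathbb EX_i(k)^2\le P$.
- *Peak:* $X_i(k)^2\le P$ for all $k$.

Thus $P$ is the SNR between neighbors. As in the scaling theory of wireless networks [12,13], the gains are set by the nominal distances and all vehicles share a clock.

A *design* gives $X_i(k)$ and $u_i(k)$ as measurable functions of the information $\mathcal I_i(k)$ of vehicle $i$. These functions may depend on $i,k,N$ and $h$.

In a *radio-only* design, $\mathcal I_i(k)$ consists of the samples and gains received by vehicle $i$ up to time $k$. The leader also knows $w$ up to time $k$. In an *assisted* design, $\mathcal I_i(k)$ contains two further items:

- a common random variable, independent of the channel;
- all of $\mathcal I_j(k-1)$ for $|j-i|\le r_0$, where $r_0\ge1$ is any fixed range.

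Assisted designs include exact radar measurements and the predecessor links of [1].

## 4 String stabilizability for stochastic platoons

**Definition 3.** The cost of a design is
$$J=\sup_w\ \max_{1\le i\le N}\ \sup_k\|\zeta_i(k)\|.$$
Let $J^\star(N,h)$ be its infimum over all assisted designs that meet the power constraint. The platoon is *string stabilizable with headway $h$* if $\sup_NJ^\star(N,h)<\infty$.

Equivalently, the means and variances of all errors can be bounded independently of $N$. This is the boundedness required by the $\mathcal L_\infty$-mean $\mathcal L_\infty$-variance string stability of [1], with $w$ as the input and at fixed input and noise levels.

Our negative results therefore rule out that notion too. Our positive results concern Definition 3 only. They do not assert that the bounds of a fixed design vanish with the input, or that the moments converge.

## 5 String stability analysis under path loss

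The results are governed by
$$\beta=\begin{cases}\alpha-3,&\text{coherent gains},\\ \alpha-2,&\text{fading gains},\end{cases}
\qquad
\gamma^\star=\begin{cases}\infty,&\beta\le0,\\ 1+1/\beta,&\beta>0,\ \text{average power},\\ \max\{1,1/\beta\},&\beta>0,\ \text{peak power}.\end{cases}$$
For $\gamma>0$ we also define
$$T_\gamma=\max\{\tau\ge1:\ \tau^\gamma\le N,\ h\tau^{\gamma-1}\le1\}. \tag{4}$$
In particular, $T_\gamma=N^{1/\gamma}$ for constant spacing. Assumptions 1 and 2 hold throughout.

Informally, for $\beta>0$ the total SNR across a gap of $r$ vehicles is of order $r^{-\beta}$, and news of a maneuver travels about $t^{\gamma^\star}$ vehicles in $t$ steps. During that time the leader can deviate by about $t^2$. The deviation must be shared among the gaps that the news has reached, so the dividing value is $\gamma^\star=2$.

### 5.1 Limits on all designs

**Theorem 4.** *Let $\beta>0$. Under the average constraint, take $\gamma=\gamma^\star$. Under the peak constraint, take any $\gamma>\gamma^\star$; if $\beta>1$, then $\gamma=1$ is also allowed. For all $N\ge C$ and $h\le c$,*
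$$J^\star(N,h)\ge c\,T_\gamma^{\,2-\gamma}.$$

When $\gamma^\star=2$, this bound does not diverge. The next result uses a finer fact: a signal received weakly by many vehicles cannot be pooled and forwarded within a bounded number of steps.

**Theorem 5.** *For coherent gains, the average constraint and $\alpha=4$, and for all $N\ge C$ and $h\le c$,*
$$J^\star(N,h)\ge c\,\ln\ln T_2 .$$

### 5.2 A matching design

The communication part of the design rests on the following lemma.

**Lemma 6.** *Let $0<\gamma\le2$ and $\gamma<\gamma^\star$. There is $\varepsilon>0$ such that the following holds for all $N$ and all $\tau=2^\ell\ge C$. Suppose that time is divided into periods, each offering at least $\tau^{1-\varepsilon/2}$ channel uses, and that the leader has a new bit at the start of each period. There is a radio-only protocol with these properties:*

1. *Each vehicle spends energy at most $\tau^{1-\varepsilon/2}$ per period. In the peak case, $X_i(k)^2\le P$ also holds.*
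2. *Each follower $i\le\tau^2$ has an estimate of each bit after $\lceil i/\tau^\gamma\rceil$ periods.*
3. *Each estimate is wrong with probability at most $\exp(-\tau^{\varepsilon/2})$.*

The leader runs this protocol at all large dyadic time scales $\tau$, sending six bits about its position every $\tau$ steps. Nearby followers use fine and recent descriptions, while distant followers use coarse and older ones. Interpolating between scales spreads the discrepancy over many gaps.

**Theorem 7.** *Let $0<\gamma\le2$ and $\gamma<\gamma^\star$. For every $N$ and $h\in[0,1]$, there is a radio-only design that meets the power constraint and satisfies*
$$J\le C\,T_\gamma^{\,2-\gamma},\qquad \sup_{w,i,k}\|\Delta^2y_i(k)\|\le C .$$

### 5.3 String stability conditions

**Theorem 8.** *Under Assumptions 1 and 2, let $\alpha_c$ and $\chi$ be as follows.*

| Gains | Power | $\alpha_c$ | $\chi$ |
|---|---|---|---|
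| coherent | average | $4$ | $(\alpha-4)/(\alpha-2)$ |
| coherent | peak | $7/2$ | $\min\{2\alpha-7,1\}$ |
| fading | average | $3$ | $(\alpha-3)/(\alpha-1)$ |
| fading | peak | $5/2$ | $\min\{2\alpha-5,1\}$ |

1. *If $\alpha<\alpha_c$, the platoon is string stabilizable with constant spacing.*
2. *If $\alpha\ge\alpha_c$, then $J^\star(N,0)=N^{\chi+o(1)}$. In particular, the platoon is not string stabilizable with constant spacing when $\alpha>\alpha_c$.*
3. *For coherent gains and the average constraint, the platoon is string stabilizable with constant spacing if and only if $\alpha<4$.*

The thresholds do not depend on $P$ or $r_0$. Below the threshold an arbitrarily weak radio suffices. Above it, neither a higher fixed power nor ideal local links can keep the errors bounded.

**Corollary 9.** *If $\gamma^\star>1$, which always holds under the average constraint, the platoon is string stabilizable with every headway $h\in(0,1]$. If $1<\gamma^\star<2$, then as $h\to0$,*
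$$\sup_NJ^\star(N,h)=h^{-(2-\gamma^\star)/(\gamma^\star-1)+o(1)}.$$
*Under the peak constraint with $\beta>1$, we have $J^\star(N,h)\ge cN$ for all $N\ge C$ and $h\le c$.*

## 6 Example

The table evaluates $J^\star(N,0)$ from Theorem 8. Factors $N^{o(1)}$ are omitted from the powers of $N$.

| $\alpha$ | coherent, average | coherent, peak | fading, average | fading, peak |
|---|---|---|---|---|
| $2$ (free space) | bounded | bounded | bounded | bounded |
| $15/4$ | bounded | $N^{1/2}$ | $N^{3/11}$ | $N$ |
| $4$ (two-ray) | unbounded, $N^{o(1)}$ | $N$ | $N^{1/3}$ | $N$ |
| $5$ | $N^{1/3}$ | $N$ | $N^{1/2}$ | $N$ |

For $\alpha=4$ with fading and average power, Corollary 9 shows that a headway $h$ caps the error at $h^{-1+o(1)}$. With peak power, sufficiently small headways leave the error at least linear in $N$.

## 7 Conclusions and future work

In the four models considered, the path-loss exponent separates the channels that can sustain a constant spacing from those that cannot. Transmit power does not change the thresholds or the growth exponents.

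The results are asymptotic, and the constants have not been optimized. As in [1], the model has no speed limit and no actuator saturation. It also neglects propagation times longer than one sample. Boundedness at $\alpha=\alpha_c$ in the last three rows of Theorem 8 remains open. Another open question is what linear time-invariant designs can achieve.

## Appendix A. Proof of Theorem 4

### A.1 A random maneuver

Fix a design and an integer $t\ge1$. Let $W_1,W_2,\dots$ be independent uniform signs, and set $w(k)=W_b$ for $(b-1)t<k\le bt$. Let $\kappa$ be independent of everything else and uniform on $\{1,\dots,K\}$. For $K$ large, either power constraint gives
$$\mathbb EX_j(\kappa+k)^2\le2P,\qquad 0\le j\le N,\quad 0\le k\le3t. \tag{5}$$

Let $W=W_b$, where $b$ is the least index with $(b-1)t\ge\kappa$. Let $\mathcal F$ be generated by $\kappa$, the other signs, the common random variable, and the noises and gains received up to time $\kappa$.

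From now on, time is counted from $\kappa$. Then $W$ is independent of $\mathcal F$, and every $\mathcal I_i(0)$ is $\mathcal F$-measurable. Later noises and gains keep their laws and are independent of $(\mathcal F,W)$. Define
$$\mathcal H_k(x)=\sigma\big(\mathcal F,\ \mathcal I_i(k):i>x\big),\qquad V(\mathcal H)=\|\mathbb E[W|\mathcal H]\|^2 .$$
Here $1-V(\mathcal H)$ is the least mean-square error in estimating $W$ from $\mathcal H$. Hence $V$ is monotone, and $V(\mathcal H_0(x))=0$.

**Lemma 10.** *If $1\le n\le N$, $hn\le t/2$ and $V(\mathcal H_{3t}(n-1))\le1/2$, then $J\ge t^2/(6n)$.*

*Proof.* The impulse response of $H^{-1}$ is a geometric probability distribution with mean $h$. Iterating (2) therefore gives $\|y_n-H^{-n}y_0\|\le nJ$ at every time.

Write $(H^{-n}y_0)(3t)=Z_0+Z_1W$, where $Z_0$ and $Z_1$ are $\mathcal F$-measurable. The coefficient of $W$ in $y_0(k)$ is nonnegative, and it is at least $t^2/2$ for $k\ge2t$. By Markov's inequality, the impulse response of $H^{-n}$ has mass at least $1/2$ on $[0,t]$. Thus $Z_1\ge t^2/4$.

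Since $y_n(3t)$ is $\mathcal H_{3t}(n-1)$-measurable,
$$n^2J^2\ge\frac{t^4}{16}\big(1-V(\mathcal H_{3t}(n-1))\big)\ge \frac{t^4}{32}.\qquad\square$$

### A.2 One channel use

**Lemma 11.** *Let $d$ be a standard Gaussian vector, independent of all the other variables below.*

*(a) If $\theta=m+\theta'+\theta''$ and $m$ is $\mathcal H$-measurable, then*
$$V(\mathcal H,\theta+d)-V(\mathcal H)\le\mathbb E|\theta'|^2+2\,\mathbb E|\theta''|.$$

*(b) If $\mathcal H\subset\mathcal H'$, $\theta$ is $\mathcal H'$-measurable and $|\theta|\le a$, then*
$$V(\mathcal H,\theta+d)-V(\mathcal H)\le8a^2\big(V(\mathcal H')-V(\mathcal H)\big).$$

*Proof.* (a) We may subtract $m$. Pinsker's inequality and (1) give
$$V(\mathcal H,\theta'+d)-V(\mathcal H)\le2I(W;\theta'+d\,|\,\mathcal H)\le\mathbb E|\theta'|^2,$$
where $I$ is mutual information. Adding $\theta''$ changes the joint law of $W$, $\mathcal H$ and the observation by at most $\frac12\mathbb E|\theta''|$ in total variation. The squared error of an estimate in $[-1,1]$ lies in $[0,4]$, so $V$ changes by at most $2\mathbb E|\theta''|$.

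(b) Put $\varphi=\mathbb E[W|\mathcal H']-\mathbb E[W|\mathcal H]$. The left side equals $\|\mathbb E[\varphi|\mathcal H,\theta+d]\|^2$, and $V(\mathcal H')-V(\mathcal H)=\|\varphi\|^2$. The claim is therefore trivial for $a>1/2$.

For $a\le1/2$, condition on $\mathcal H$ and center $\theta$. Then $\mathbb E\varphi=0$, $|\theta|\le2a$ and $\mathbb E|\theta|^2\le a^2$. Let $L(y)=\exp(\theta^\top y-|\theta|^2/2)$. Jensen's inequality gives $\mathbb EL(y)\ge e^{-a^2/2}$.

Let $\mathcal N$ be the standard Gaussian measure, and let $(\tilde\varphi,\tilde\theta)$ be an independent copy of $(\varphi,\theta)$. Then
$$\|\mathbb E[\varphi|\theta+d]\|^2=\int\frac{(\mathbb E\varphi L)^2}{\mathbb EL}\,d\mathcal N\le e^{a^2/2}\,\mathbb E\big[\varphi\tilde\varphi\,(e^{\theta^\top\tilde\theta}-1)\big].$$
This is at most $e^{a^2/2}(e^{4a^2}-1)\|\varphi\|^2\le8a^2\|\varphi\|^2$. $\square$

### A.3 Average power

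Let $U$ be a set of vehicles at distance at least $R\ge1$ from vehicle $i$. Then
$$\Big\|\sum_{j\in U}g_{ij}(k)X_j(k)\Big\|^2\le CR^{-1-\beta}. \tag{6}$$
For coherent gains, this follows from (5) and the triangle inequality. For fading gains, the terms are orthogonal because the current gains are centered and independent of the current inputs.

Take an integer $r\ge r_0$. For $i>(k+1)r$, let $\theta_i=\sum_{j\le kr}g_{ij}(k)X_j(k)$, and let $d$ collect the new noises of these receivers. The field $\mathcal H_{k+1}((k+1)r)$ is determined by $\mathcal H_k(kr)$, the current gains and $\theta+d$.

Adjoining the gains does not change $V$. Summing (6) over the receivers gives $\mathbb E|\theta|^2\le Cr^{-\beta}$. Lemma 11(a) now yields
$$V(\mathcal H_{3t}(3tr))\le Ctr^{-\beta}.$$
With $r=\lceil Ct^{1/\beta}\rceil$ and $n=3tr+1$, we obtain
$$V(\mathcal H_{3t}(n-1))\le1/2\quad\text{for some }n\le Ct^\gamma. \tag{7}$$

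### A.4 Peak power

We prove (7) by information percolation, in the spirit of [19]. Write $v_k(x)=V(\mathcal H_k(x))$. Fix an integer $q_0\ge2$ with $2^{q_0}\ge r_0$, and let $x\ge0$.

For $q\ge q_0$, let $\Gamma_q$ be the gain matrix from the senders $x-2^{q+1}<j\le x-2^q$ to the receivers $i>x$. Let $X^{(q)}$ be the vector of those senders' inputs. We have
$$\mathbb E|\Gamma_q|_{\rm op}^2\le C2^{-q(1+\beta)}. \tag{8}$$
For coherent gains, the Frobenius norm already satisfies this bound. For fading gains, split the rows into blocks of size $2^q$. By Section 2, the $p$-th block contributes at most $C2^q(p2^q)^{-\alpha}$, and summing over $p$ gives (8).

Since $\sum_{q\ge2}q^{-2}<1$, the receivers' noise can be written as $\sum_q q^{-1}d^{(q)}$ plus an independent remainder, where the $d^{(q)}$ are independent standard Gaussian vectors. Then $\mathcal H_{k+1}(x)$ is determined by $\mathcal H_k(x-2^{q_0})$, the current gains, the remainder, and the vectors
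$$Z_q=q\Gamma_qX^{(q)}+d^{(q)}.$$
Only finitely many $Z_q$ carry a signal.

Condition on the current gains and adjoin the $Z_q$ in increasing order. At step $q$, apply Lemma 11(b) with $a^2=Pq^22^q|\Gamma_q|^2_{\rm op}$. Take for $\mathcal H'$ the field generated by $\mathcal H_k(x-2^{q+1})$ and the earlier $Z$'s. These earlier vectors are noisy functions of $\mathcal H_k(x-2^{q+1})$, so $V(\mathcal H')=v_k(x-2^{q+1})$.

Averaging over the gains and using (8), we find
$$v_{k+1}(x)\le v_k(x-2^{q_0})+\sum_{q\ge q_0}\eta_q\big[v_k(x-2^{q+1})-v_k(x-2^{q_0})\big],$$
where $\eta_q=Cq^22^{-\beta q}$ and $C$ does not depend on $q_0$. Enlarge $q_0$ so that $\sum_{q\ge q_0}\eta_q\le1$.

Let $\xi_1,\xi_2,\dots$ be independent, each equal to $2^{q+1}$ with probability $\eta_q$ and to $2^{q_0}$ otherwise. Induction on $k$ gives
$$v_k(x)\le\Pr(\xi_1+\dots+\xi_k>x),$$
the case $x<0$ being trivial. Our choice of $\gamma$ gives $1/\gamma\le1$ and $1/\gamma<\beta$, so $\mathbb E\xi_1^{1/\gamma}<\infty$. Subadditivity of $x\mapsto x^{1/\gamma}$ and Markov's inequality give $v_{3t}(n-1)\le Ctn^{-1/\gamma}$. This proves (7).

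### A.5 Conclusion

Take $t=\lfloor cT_\gamma\rfloor$ with $c$ small. For $N$ large and $h$ small, we have $t\ge1$, and the $n$ of (7) satisfies $n\le N$ and $hn\le t/2$. Lemma 10 gives $J\ge cT_\gamma^{2-\gamma}$. $\square$

## Appendix B. Proof of Theorem 5

We keep the setting of Appendix A.1, now with $g_{ij}=|i-j|^{-2}$ and $\beta=1$. Let $T=T_2=\min\{\sqrt N,1/h\}$ be large, and set
$$S=\lfloor\tfrac12\log_3\ln T\rfloor,\quad r=\lfloor T/S\rfloor,\quad\rho=Sr,\quad\lambda=\rho^{3^{-S}},\quad M^2=\rho\sqrt\lambda .$$
Then $\lambda\ge\exp(\frac12\sqrt{\ln T})\ge S^6$ and $r\ge r_0$. Take $t=\lfloor c\rho\rfloor$, with $c$ small.

For $k=aS+s$ with $0\le s<S$, define a moving cut by
$$x_k=\begin{cases}3\rho a,&s=0,\\ 3\rho a+2\rho+sr,&s\ge1.\end{cases}$$
Let $\mathcal G_k$ be generated by $\mathcal H_{aS}(x_{aS})$ and $\mathcal H_k(x_k)$. We claim that
$$V(\mathcal G_{k+1})\le V(\mathcal G_k)+C/\rho,\qquad 0\le k<3t. \tag{9}$$
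This improves the estimate $C/r$ of Appendix A.3 by the factor $S$.

As before, $\mathcal G_{k+1}$ is determined by $\mathcal G_k$ and $\theta+d$, where $\theta_i=\sum_{j\le x_k}g_{ij}X_j(k)$ for $i>x_{k+1}$. If $s=0$, the gap exceeds $2\rho$, so (6) and Lemma 11(a) give (9).

Suppose that $s\ge1$. Let $\mathcal B$ be the set of vehicles in $(x_{aS}+\rho,\,x_k]$. For $j\in\mathcal B$, put $\bar X_j=X_j(k)\mathbf 1\{|X_j(k)|\le M\}$.

**Lemma 12.** *There are $\mathcal H_{aS}(x_{aS})$-measurable variables $m_j$, $j\in\mathcal B$, such that $e_j=\bar X_j-m_j$ satisfies*
$$\|e_j\|\le C,\qquad|\mathbb Ee_je_{j'}|\le C\sqrt S\,\lambda^{-1/4}\quad\text{if }|j-j'|>2\rho/\lambda .$$

*Proof.* For $0\le p\le S$, let $R_p=\rho^{1-3^{-p}}$ and $U_p=\{i:|i-j|\le R_p\}$. Then $R_0=1$ and $R_S=\rho/\lambda$. For $p<S$,
$$R_{p+1}\ge\lambda^2R_p,\qquad R_p/R_{p+1}^2\le1/(\rho\lambda). \tag{10}$$

Define a *local model* around $j$ as follows. Start from the true information of the vehicles in $U_s$ at time $aS$. At time $aS+u$, for $u=1,\dots,s$, update only the vehicles in $U_{s-u}$. In doing so, delete from (3) all signals sent from outside $U_{s-u+1}$.

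This model is well defined, since $U_s$ does not contain the leader and $R_{p+1}-R_p\ge r_0$. Let $m_j$ be the mean of $\bar X_j$ in the local model, given the initial information. It has the stated measurability because $U_s$ lies beyond $x_{aS}$.

Let $\mathbb P$ be the true joint law of $\mathcal H_{aS}(x_{aS})$ and of the samples received by the updated vehicles around $j$ and $j'$. Let $\mathbb Q$ be their law under the two local models. Under both laws, $e_j$ and $e_{j'}$ are the same functions of these data.

By the chain rule and (1), $D(\mathbb P\Vert\mathbb Q)$ is at most half the total second moment, in the true platoon, of the deleted signals. Hence (6) and (10) give
$$D(\mathbb P\Vert\mathbb Q)\le C\sum_{p<S}R_p/R_{p+1}^2\le\delta:=CS/(\rho\lambda).$$
The same bound holds for a single local model. Note that $M^2\delta=CS/\sqrt\lambda\le1$.

For bounded $\varphi$, the bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\delta$ implies
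$$\|\varphi\|_{\mathbb Q}\le\|\varphi\|_{\mathbb P}+\sqrt\delta\sup|\varphi|,\qquad
|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi|\le\sqrt\delta\,\big(\|\varphi\|_{\mathbb P}+\|\varphi\|_{\mathbb Q}\big).$$
The first inequality gives $\|m_j\|\le\|\bar X_j\|_{\mathbb Q}\le\sqrt{2P}+1$, and so $\|e_j\|\le C$.

Now take $\varphi=e_je_{j'}$. The two local models use disjoint sets of noises, so $\mathbb E_{\mathbb Q}\varphi=0$. Moreover, $\|\varphi\|_{\mathbb P}\le CM$ and $|\varphi|\le4M^2$. Therefore
$$|\mathbb E_{\mathbb P}\varphi|\le C(M\sqrt\delta+M^2\delta)\le C\sqrt S\,\lambda^{-1/4}.\qquad\square$$

We apply Lemma 11(a), with the known part $\sum_{j\in\mathcal B}g_{ij}m_j$ and with
$$\theta'_i=\sum_{j\le x_{aS}+\rho}g_{ij}X_j+\sum_{j\in\mathcal B}g_{ij}e_j,\qquad\theta''_i=\sum_{j\in\mathcal B}g_{ij}(X_j-\bar X_j).$$
The first sum in $\theta'$ crosses a gap of at least $\rho$. By (6), its total second moment is at most $C/\rho$.

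For $i=x_k+x$ with $x>r$, we have $\sum_{\mathcal B}g_{ij}\le C/x$ and $\sum_{\mathcal B}g_{ij}^2\le C/x^3$. Treating distant and close pairs separately, Lemma 12 gives
$$\Big\|\sum_{j\in\mathcal B}g_{ij}e_j\Big\|^2\le C\sqrt S\,\lambda^{-1/4}x^{-2}+C(\rho/\lambda)x^{-3}.$$
The sum of this bound over $x>r$ is at most $(C/\rho)(S^{3/2}\lambda^{-1/4}+S^2/\lambda)\le C/\rho$. Thus $\mathbb E|\theta'|^2\le C/\rho$.

By (5), $\mathbb E|X_j-\bar X_j|\le2P/M$. Hence
$$\mathbb E|\theta''|\le\frac{2P}M\sum_{j\in\mathcal B}\Big(\sum_{i>x_{k+1}}g_{ij}^2\Big)^{1/2}\le\frac C{M\sqrt r}=\frac{C\sqrt S}{\rho\lambda^{1/4}}\le\frac C\rho .$$
This proves (9).

Since $t=\lfloor c\rho\rfloor$ with $c$ small, (9) gives $V(\mathcal G_{3t})\le1/2$. For $T$ large we have $t\ge S\ge24$. Then $n=x_{3t}+1\le9tr+3\rho\le12tr$, which gives $n\le N$ and $hn\le t/2$. Lemma 10 yields
$$J\ge t/(72r)\ge cS\ge c\ln\ln T.\qquad\square$$

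## Appendix C. Proof of Lemma 6

The idea of using small clusters to enable transmissions between larger ones comes from hierarchical cooperation [13,14]. Here the recursion is arranged to keep the delay small.

### C.1 Votes

Let $U$ and $U'$ be the halves of an interval of length $R=2^q$. Every vehicle in $U$ transmits the same value $\pm A$. Each $i\in U'$ casts the vote ${\rm sign}(Y_i\sum_{j\in U}g_{ij})$.

If $\beta>-1$, other intervals of length $R$ may transmit at the same time, with amplitudes at most $A$. Active intervals must be at least $(L-1)R$ apart, where $L$ is a large constant. If $\beta\le-1$, no other interval is active.

Put $x=AR^{-(1+\beta)/2}$. Given the past, the votes are independent. We claim that each is correct with probability at least $\frac12+c\min\{1,x\}$.

*Coherent gains.* The useful amplitude is at least $x/2$. Interference is present only when $\alpha>2$, and it is at most $2AR\sum_{p\ge1}(p(L-1)R)^{-\alpha/2}\le x/4$. The claim follows.

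*Fading gains.* The useful signal is Gaussian with variance $\sigma^2\ge x^2/2$. Interference is present only when $\alpha>1$. Together with the noise, it is an independent centered Gaussian variable of variance $\sigma'^2\le1+Cx^2$. The vote is correct with probability $\frac12+\pi^{-1}\arctan(\sigma/\sigma')$, and the claim follows.

Repeat the transmission $\mu$ times. By Hoeffding's inequality, the votes of $r$ listeners fail to have a correct strict majority with probability at most
$$\exp\big(-c\mu r\min\{1,A^2R^{-1-\beta}\}\big). \tag{11}$$

If $\beta\le-1$, take $A^2=P$ and $\mu=\lceil\sqrt\tau\rceil$. For $R=2,4,\dots,2\tau^2$, vehicles $0,\dots,R/2-1$ transmit their estimates. Each existing vehicle in $R/2,\dots,R-1$ takes the majority of its own votes. By (11) and a union bound, this proves the lemma with $\varepsilon=1/2$. From now on, $\beta>-1$.

### C.2 Parameters

Let $\beta_+=\max\{\beta,0\}$. We need $\varepsilon,a,\nu>0$ and $b\ge0$, with $b=0$ in the peak case, such that
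$$a\ge\varepsilon,\qquad\beta_+\nu+2\varepsilon\le a+b\le1-\varepsilon,\qquad\nu+1-a-\varepsilon\ge\gamma. \tag{12}$$
If $\gamma^\star>1$, we may increase $\gamma$ and assume $\gamma>1$. Since $\gamma<\gamma^\star$, the following choices satisfy (12) for small $\varepsilon$.

| Case | $a$ | $b$ | $\nu$ |
|---|---|---|---|
| average | $\varepsilon$ | $1-2\varepsilon$ | $\gamma-1+2\varepsilon$ |
| peak, $\beta<1$ | $1-\varepsilon$ | $0$ | $\gamma$ |
| peak, $\beta\ge1$ | $(\beta+2)\varepsilon$ | $0$ | $\varepsilon$ |

Set
$$\mu=\lceil\tau^a\rceil,\quad A^2=P\tau^b,\quad B=\lceil\varepsilon\ell\rceil,\quad Q=\min\{\lceil\nu\ell\rceil,\lfloor\log_2(N+1)\rfloor\}.$$

### C.3 Summation

For $0\le q\le Q$, the procedure ${\rm SUM}(q)$ acts simultaneously on any family of disjoint intervals of length $2^q$. Each vehicle holds an integer in $[0,\mu]$ and is to learn the total over its interval. All totals fit in $m=O(\ell)$ bits, and additions are done modulo $2^m$.

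${\rm SUM}(0)$ does nothing. For $q\ge1$, let $q'=B\lfloor(q-1)/B\rfloor$ and proceed as follows.

1. Run ${\rm SUM}(q-1)$ on all the halves.
2. Color the intervals cyclically with $L$ colors. For each of the $m$ bits and each of the two directions, do the following.
   - The colors take turns, for $\mu$ channel uses each. In every active interval, one half transmits the current bit of its total. Each vehicle in the other half counts its positive votes.
   - Split all listening halves into intervals of length $2^{q'}$, and run ${\rm SUM}(q')$ on the counts. Each listener decides the bit by majority.
3. Each vehicle adds the totals of the two halves.

The schedule and the amplitudes do not depend on whether errors occur. Call a majority *faulty* if the transmitting half was unanimous but its bit did not win. With $R=2^q\le2\tau^\nu$, we have $2^{q'}\ge R/(2\tau^\varepsilon)$. By (11) and (12), each majority is faulty with probability at most
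$$\exp\big(-c\min\{\tau^a,\tau^{a+b-\beta_+\nu-\varepsilon}\}\big)\le\exp(-c\tau^\varepsilon).$$
If no majority inside an interval is faulty, induction on $q$ shows that the result in that interval is correct.

The duration $t_q$ satisfies $t_0=0$ and $t_q\le t_{q-1}+2m(L\mu+t_{q'})$. It follows that $t_q+L\mu\le(1+2mB)(t_{q'}+L\mu)$. Since $Q/B\le C$,
$$t_Q\le L\mu(1+2mB)^{\lceil Q/B\rceil}\le\tau^a\ell^C .$$
Each interval involves at most $2^Qt_Q$ majorities.

### C.4 Pipeline

Let $n=2^Q$. Cover the platoon by intervals $I_1,I_2,\dots$ of length $n$, where $I_p$ starts at $\min\{(p-1)(n-1),N+1-n\}$. Stop at the first interval that contains $N$. The first vehicle of $I_{p+1}$ lies in $I_p$, and intervals whose indices differ by three or more are disjoint.

To spread a bit over $I_p$, its first vehicle inputs its estimate to ${\rm SUM}(Q)$ and the other vehicles input zero. Each period has $s=3\lceil\tau^{1-a-\varepsilon}\rceil$ rounds. In each round, every bit in transit advances by one interval. Successive bits are $s\ge3$ intervals apart, so the active intervals are disjoint.

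A period takes $st_Q$ channel uses. Each interval is active at most once per period, so a vehicle spends energy at most $3A^2t_Q$. Both quantities are at most $C\tau^{1-\varepsilon}\ell^C\le\tau^{1-\varepsilon/2}$.

If $Q=\lceil\nu\ell\rceil$, a bit advances $s(n-1)\ge\tau^\gamma$ vehicles per period, by (12). Otherwise, two intervals cover the platoon and one period suffices. A follower $i\le\tau^2$ is reached through at most $\tau^2$ intervals. Its estimate is therefore wrong with probability at most
$$\tau^2nt_Qe^{-c\tau^\varepsilon}\le\exp(-\tau^{\varepsilon/2}).\qquad\square$$

## Appendix D. Proof of Theorem 7

### D.1 Sharing the channel

We use levels $\ell\ge\ell_0$ with periods $\tau_\ell=2^\ell$, where $\ell_0$ is a large constant. By Kraft's inequality, there are pairwise disjoint residue classes of the integers, one modulo $2^{\lceil2\log_2\ell\rceil}$ for each level. Level $\ell$ transmits only at times in its class.

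It thus has at least $\tau_\ell/(2\ell^2)$ channel uses in each period $[m\tau_\ell,(m+1)\tau_\ell)$. This is enough to run six copies of Lemma 6 at disjoint times.

Each level is silent in the period $m=0$. The energy that a vehicle spends before any time $K$ is therefore at most $6K\sum_{\ell\ge\ell_0}\tau_\ell^{-\varepsilon/2}\le PK$. In the peak case, the amplitude constraint holds by Lemma 6.

Define the reach of level $\ell$ by
$$n_\ell=\begin{cases}\tau_\ell^2,&h\tau_\ell^{\gamma-1}>1,\\ \tau_\ell^\gamma,&\text{otherwise}.\end{cases}$$
Then $n_{\ell+1}\ge2^\gamma n_\ell$. For $1\le i\le n_\ell$ we have $\lceil i/\tau_\ell^\gamma\rceil\tau_\ell\le\tau_\ell+hi$. Such a follower thus receives the six-bit symbol issued at time $m\tau_\ell$ by time
$$(m+1)\tau_\ell+hi. \tag{13}$$
The symbol is wrong with probability at most $\pi_\ell=6\exp(-\tau_\ell^{\varepsilon/2})$.

### D.2 Describing the leader's position

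Let $f$ be the $C^1$ function that vanishes on $(-\infty,0]$ and has $f''=w(k)$ on $(k-\frac12,k+\frac12)$. Then $f(k)=y_0(k)+w(k)/8$, which the leader knows at time $k$. Put
$$F_{\ell,m}=\tau_\ell^2\big\lfloor f(m\tau_\ell)/\tau_\ell^2\big\rfloor .$$
At time $m\tau_\ell$, $m\ge1$, the leader issues the symbol $F_{\ell,m}/\tau_\ell^2\bmod64$. As in coset coding with side information [20], the followers recover the missing multiple of $64$ from a prediction. Here the prediction comes from the next level.

Let $m'=\lfloor(m-1)/2\rfloor$ and $\vartheta=m/2-m'\in\{\frac12,1\}$, and define
$$\Pi_{\ell,m}=(1+\vartheta)F_{\ell+1,m'}-\vartheta F_{\ell+1,m'-1}.$$
Since $|f''|\le1$, this linear extrapolation of $f$ errs by at most $4\tau_\ell^2$. The roundings add at most $13\tau_\ell^2$. Hence $|\Pi_{\ell,m}-F_{\ell,m}|\le17\tau_\ell^2$.

A follower $i\le n_\ell$ sets $\hat F_{\ell,m}=0$ for $m\le0$. For $m\ge1$, it forms $\hat\Pi_{\ell,m}$ from its estimates at level $\ell+1$. It takes for $\hat F_{\ell,m}$ the multiple of $\tau_\ell^2$ nearest to $\hat\Pi_{\ell,m}$ among those consistent with the received symbol. The recursion terminates because $m'<m$. It is complete by the time (13), because $(m'+1)\tau_{\ell+1}\le(m+1)\tau_\ell$.

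If the symbol is correct and $|\hat\Pi-\Pi|<15\tau_\ell^2$, then $\hat F=F$. In all cases, $|\hat F-F|\le|\hat\Pi-\Pi|+49\tau_\ell^2$. Consequently,
$$|\hat F-F|\le5|\hat\Pi-\Pi|+49\tau_\ell^2\,\mathbf 1\{\text{symbol wrong}\}.$$
Induction on $m$, for all levels at once, gives
$$\|\hat F_{\ell,m}-F_{\ell,m}\|\le49\sum_{j\ge\ell}15^{j-\ell}\tau_j^2\sqrt{\pi_j}\le C. \tag{14}$$
In particular, decoding errors do not accumulate over time.

### D.3 References

Let $\psi$ be the cubic B-spline with knots $1,\dots,5$. It is $C^2$ and satisfies $\sum_m\psi(x-m)=1$ and $\sum_mm\psi(x-m)=x-3$. The kernel $\phi(x)=4\psi(x)-3\psi(x-1)$ is therefore supported on $[1,6]$ and reproduces affine functions. Set
$$p_\ell(t)=\sum_mF_{\ell,m}\,\phi(t/\tau_\ell-m).$$
For a given $t$, the coefficients that enter this sum differ from the tangent line of $f$ at $t$ by at most $C\tau_\ell^2$. Hence
$$|p_\ell-f|\le C\tau_\ell^2,\qquad|p_\ell''|\le C.$$

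Put $n_{\ell_0-1}=0$. Let $p(x,t)$ be affine in $x$ on each $[n_{\ell-1},n_\ell]$, with $p(n_{\ell-1},t)=p_\ell(t)$ for all $\ell\ge\ell_0$. On that range,
$$|\partial_xp|\le C\tau_\ell^2/n_\ell,\qquad|\partial_t^2p|\le C. \tag{15}$$

The ideal reference of vehicle $i$ is $\bar y_i(k)=p(i,k-hi)$. For $n_{\ell-1}<i\le n_\ell$, it involves only the levels $j\in\{\ell,\ell+1\}$, and only samples with $(m+1)\tau_j\le k-hi$. By (13), follower $i$ can evaluate it at time $k$ with $\hat F$ in place of $F$. Call the result $\hat y_i(k)$. By (14), $\|\hat y_i(k)-\bar y_i(k)\|\le C$.

### D.4 Tracking errors

Let $K(z)$ be a proper controller that internally stabilizes $G$, and set $u_i=K(\hat y_i-y_i)$. A follower knows $y_i$ from its own past inputs. The sensitivity $(1+GK)^{-1}$ is stable and has a double zero at $z=1$, so it equals $\Delta^2$ times a stable proper filter.

By (15), $\|\Delta^2\hat y_i(k)\|\le C$. It follows that $\|y_i(k)-\bar y_i(k)\|\le C$, and hence $\|\Delta^2y_i(k)\|\le C$. For the leader, $|y_0-\bar y_0|\le C$ holds because $\bar y_0=p_{\ell_0}$.

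Let $t=k-hi$. Then $\bar y_{i-1}(k)=p(i-1,t+h)$, while (15) gives $|(H\bar y_i)(k)-p(i,t+h)|\le C$. Therefore
$$J\le C+C\max\{\tau_\ell^2/n_\ell:\ \ell\ge\ell_0,\ n_{\ell-1}<N\}.$$
The ratio is at most $C$ if $\ell=\ell_0$ or $n_\ell=\tau_\ell^2$. Otherwise it equals $\tau_\ell^{2-\gamma}$, with $h\tau_\ell^{\gamma-1}\le1$ and $(\tau_\ell/2)^\gamma<N$. In that case $\tau_\ell/2\le T_\gamma$ by (4). Thus $J\le CT_\gamma^{2-\gamma}$. $\square$

## Appendix E. Proofs of Theorem 8 and Corollary 9

In each row of the table, $\alpha<\alpha_c$ is equivalent to $\gamma^\star>2$. Part 1 is then Theorem 7 with $\gamma=2$.

For $\alpha\ge\alpha_c$ we have $\chi=2/\gamma^\star-1$, and $h=0$ gives $T_\gamma^{2-\gamma}=N^{2/\gamma-1}$. Letting $\gamma$ tend to $\gamma^\star$ in Theorems 4 and 7 proves part 2. Part 3 follows from parts 1 and 2 and Theorem 5.

For $\gamma>1$ and $h>0$, we have $T_\gamma\le h^{-1/(\gamma-1)}$, with equality for large $N$. Theorem 7 then gives the first claim of Corollary 9, and letting $\gamma$ tend to $\gamma^\star$ in Theorems 4 and 7 gives the second. The last claim is Theorem 4 with $\gamma=1$. $\square$
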